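# The loss of uniformity from choosing the quantitative factors first

Claude

*Autonomous unpublished manuscript*

**Abstract.** A design with qualitative and quantitative factors can be built in two stages: choose a uniform design for the quantitative factors, and then assign the qualitative levels to its runs as well as possible. We determine how much this can lose under the qualitative-quantitative discrepancy (QQD). With $n$ runs and $q$ quantitative factors, the minimal QQD has order $n^{-1}(\log n)^{(q-1)/2}$. For every $q\ge2$ and $\varepsilon>0$, we construct Latin hypercubes whose wrap-around discrepancy is within a factor $1+\varepsilon$ of the minimum, but for which every assignment of qualitative levels has QQD of order at least $n^{-1}(\log n)^{q-1}$. This order is sharp. The cause is that no sub-design containing a fixed proportion of the runs is close to uniform. The construction couples several nets along an expander graph.

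## 1. Introduction

Several classes of designs serve computer experiments with both qualitative and quantitative inputs. Among them are the sliced Latin hypercubes of Qian (2012) and the marginally coupled designs of Deng, Hung and Lin (2015). Chen et al. (2016) observed that the uniformity of a sliced design and that of its slices do not determine each other, and optimized a combination of the two. Zhang, Yang and Zhou (2021) introduced a single criterion, the QQD, which joins the discrete discrepancy to the wrap-around $L_2$-discrepancy (WD).

Write $D=(D_1,D_2)$ for an $n$-run design. Here $D_1$ has $p\ge1$ qualitative factors with $s_1,\dots,s_p\ge2$ levels, and the rows of $D_2$ lie in $[0,1)^q$. In a Latin hypercube design (LHD), each column is a permutation of the numbers $(2i-1)/(2n)$. Example 3 of Zhang, Yang and Zhou (2021) shows that the column juxtaposition of two uniform sub-designs can be poor, and improves it by permuting the rows of $D_2$. This raises a question: *is the failure of juxtaposition only a matter of row order?* To answer it we study
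$$J(D_2)=\min_{D_1}\mathrm{QQD}(D_1,D_2),$$
where the minimum is over all assignments of qualitative levels.

Let $W_n$ be the minimal WD of an LHD with $n$ runs and $q$ columns. Let $U_n$ be the minimal QQD of a U-type design whose quantitative part is such an LHD. We prove that, for every fixed $\varepsilon>0$ and all large multiples $n$ of $s_1\cdots s_p$,
$$\max\left\{\frac{J(D_2)}{U_n}:\ D_2\text{ an LHD},\ \mathrm{WD}(D_2)\le(1+\varepsilon)W_n\right\}\asymp(\log n)^{(q-1)/2}.\tag{1}$$
Thus the loss is unbounded exactly when there are at least two quantitative factors.

The closest earlier work concerns two-colourings of point sets that are balanced on boxes. For the worst $n$-point set, the largest imbalance has order $(\log n)^{q-1/2}$, by Nikolov (2017) and the preprints of Wei (2026) and Wengiel (2026). Matoušek, Nikolov and Talwar (2020) proved a lower bound of order $(\log n)^{q-1}$ for a mean-square version. These results do not require the hard point set to be uniform, so they do not separate $J(D_2)$ from $\mathrm{WD}(D_2)$. Wei and Yi (2018) did consider uniform sets, and proved a lower bound of order $\log n$ on the largest imbalance for binary nets in the plane. That is also the order of the unnormalized star discrepancy of those nets, so it shows no loss. Our lower bound holds in mean square, in every dimension, and for almost optimal designs. The matching upper bound is a short application of known balancing theorems.

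Section 2 expresses the QQD through slices and gives the upper bound. Section 3 states the lower bound, and Section 4 gives the construction behind it. Section 5 contains two examples and Section 6 concludes. Proofs are collected in the Appendix.

## 2. The best juxtaposition

Put $S=s_1\cdots s_p$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and, where qualitative factors occur, on $s_1,\dots,s_p$. Point sets are counted with multiplicity.

### 2.1. The slice form of the QQD

Let $\lambda$ be Lebesgue measure on $[0,1)^q$. For a point set $X$, put $\delta_X=\sum_{x\in X}\delta_x$ and $\mu_X=\delta_X-|X|\lambda$. For a signed measure $\nu$, define
$$\|\nu\|^2=\iint\prod_{j=1}^q\Big(\frac32-|x_j-y_j|+|x_j-y_j|^2\Big)\,d\nu(x)\,d\nu(y).$$
Then $\mathrm{WD}(X)=\|\mu_X\|/|X|$. The kernel of the QQD has one more factor for each qualitative column, equal to $3/2$ at equal levels and $5/4$ at unequal levels. The QQD is the distance, in this kernel, between the empirical distribution of $D$ and the uniform distribution.

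The $S$ level combinations divide $D_2$ into slices $A_1,\dots,A_S$. Put
$$\nu_k=\delta_{A_k}-\frac nS\lambda,\qquad \bar\nu_k=\delta_{A_k}-\frac1S\delta_{D_2},\qquad \kappa=\prod_{i=1}^p\frac{5s_i+1}{4s_i}.$$

**Lemma 1.** *Every design $D$ satisfies*
$$4^{-p}\sum_k\|\nu_k\|^2\le n^2\,\mathrm{QQD}^2(D)\le\kappa S\sum_k\|\nu_k\|^2,$$
$$0\le n^2\big(\mathrm{QQD}^2(D)-\kappa\,\mathrm{WD}^2(D_2)\big)\le\kappa S\sum_k\|\bar\nu_k\|^2.$$

### 2.2. Joint and two-stage optimization

When the two parts are chosen together, the qualitative factors do not change the classical order of Roth (1954, 1980).

**Theorem 1.** *For $n\ge2$, $W_n\asymp n^{-1}(\log n)^{(q-1)/2}$. If $S$ divides $n$, then $U_n$ has the same order.*

When $D_2$ is fixed in advance, the following guarantee remains.

**Theorem 2.** *Suppose that $S$ divides $n$. For every $D_2$, some row permutation $D_1$ of the $n/S$ times replicated full factorial satisfies*
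$$\mathrm{QQD}^2(D_1,D_2)\le\kappa\,\mathrm{WD}^2(D_2)+C\,\frac{(\log n)^{2q-2}}{n^2}.$$

For $q=1$ the two theorems give the same order. For $q\ge2$ they leave a gap, and the next section shows that near-optimality of $D_2$ does not narrow it.

## 3. The lower bound

**Theorem 3.** *Let $q\ge2$, $\varepsilon>0$ and $0<\theta<1/2$. There is $c=c(q,\varepsilon,\theta)>0$ such that, for all large $n$, some LHD $D_2$ with $n$ runs and $q$ columns has both of the following properties.*

1. $\mathrm{WD}(D_2)\le(1+\varepsilon)W_n$.
2. *Every sub-design $A\subseteq D_2$ with $\theta n\le|A|\le(1-\theta)n$ has $\mathrm{WD}(A)\ge c\,n^{-1}(\log n)^{q-1}$.*

The second property applies to any slice of approximately the right size, which gives the answer to our question.

**Corollary 1.** *For $q\ge2$, $\varepsilon>0$ and all large $n$, there is an LHD with*
$$\mathrm{WD}(D_2)\le(1+\varepsilon)W_n\qquad\text{and}\qquad J(D_2)\ge c\,\frac{(\log n)^{q-1}}n,$$
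*where $c$ may also depend on $\varepsilon$. Moreover, (1) holds for every $q\ge1$.*

One two-level qualitative factor is enough to cause this loss. The bound covers every $D_1$, including those that make $D$ sliced or marginally coupled.

## 4. The connection between slicing and expansion

An *elementary box of shape* $d=(d_1,\dots,d_q)$ in base $B$ is obtained by prescribing the first $d_j$ digits of coordinate $j$, for each $j$. Write $|d|=\sum_jd_j$. A $(t,m,q)$-*net* has $B^m$ points, with $B^t$ in each elementary box for which $|d|=m-t$.

The *nested uniform scrambling* $\pi$ of Owen (1995) permutes each digit at random, independently for each coordinate and each string of preceding digits. It permutes the elementary boxes of each shape and maps every point to a uniformly distributed point.

We need two more norms. For $u\subseteq\{1,\dots,q\}$, let $I_u(\nu)=\int_{[0,1]^q}\nu\{x:x_j<t_j\text{ for }j\in u\}^2\,dt$, and put
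$$\|\nu\|_*^2=\sum_uI_u(\nu),\qquad \|\nu\|_0^2=\iint_{x<y}\nu([x,y))^2\,dx\,dy,$$
where $x<y$ is meant coordinatewise. They satisfy
$$\|\nu\|_0\le\|\nu\|\le3^{q/2}\|\nu\|_*.\tag{2}$$

Let $b$ be the least prime with $b\ge\max(q,3)$, and put $B=b^2$. Theorem 3 is obtained by inserting a small copy of the following net into a uniform LHD.

**Theorem 4.** *Let $q\ge2$ and $0<\theta<1/2$. For all large $m$ there is a $(1,m+1,q)$-net $Y$ in base $B$, with $N=B^{m+1}$ points, such that $\|\mu_Y\|_*\le Cm^{(q-1)/2}$ and*
$$\|\delta_A-t\lambda\|_0\ge c\,m^{q-1}\quad\text{for all }A\subseteq Y\text{ and all }t\in[\theta N,(1-\theta)N].$$
*Here $C$ depends only on $q$, and $c$ only on $q$ and $\theta$.*

**Remark 1.** Take $t=N/2$ and use $\delta_A-\delta_{Y\setminus A}=2(\delta_A-t\lambda)-\mu_Y$. It follows that every two-colouring of $Y$ has root-mean-square imbalance at least $c(\log N)^{q-1}$ over boxes.

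The construction starts from two interleaved copies of the net of Faure (1982). Identify the $B$ digits with $\mathbb F_b^2$. Let $V$ be the set of pairs $v=(f,g)$ of polynomials in $\mathbb F_b[T]$ of degree less than $m$. Let $X_j(v)$ be the string whose $i$th digit is the pair of coefficients of $(T-j)^{i-1}$ in $f$ and $g$. Digits after the $m$th are zero, and strings are added digit by digit in $\mathbb F_b^2$.

Put $\ell=\lfloor m/(2q)\rfloor$ and $M=\prod_{j=1}^q(T-j)^\ell$. Write
$$f=f_0+Mf_1,\qquad g=g_0+Mg_1,\qquad \deg f_0,\ \deg g_0<q\ell,$$
and regard $f_1,g_1$ as elements of the ring $\mathcal R=\mathbb F_b[T]/(T^{m-q\ell})$. A *cell* of $V$ consists of all $v$ with a given $(f_0,g_0)$. By the Chinese remainder theorem, cells correspond to elementary boxes of shape $(\ell,\dots,\ell)$.

Define permutations $\tau_1,\dots,\tau_5$ of $V$ that fix $(f_0,g_0)$ and send $(f_1,g_1)$ respectively to
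$$(f_1+1,g_1),\quad(f_1,g_1+1),\quad(f_1+g_1,g_1),\quad(f_1+Tg_1,g_1),\quad(f_1,g_1+Tf_1).$$
For every other $a\in[B]=\{0,\dots,B-1\}$, let $\tau_a$ be the identity. Choose the following objects independently:

- strings $\sigma_a$, $a\in[B]$, whose digits in positions $m-\ell+1,\dots,m$ are independent and uniform, and whose other digits are zero;
- uniform permutations $\alpha_v$ and $\beta_v$ of $[B]$, for each $v\in V$;
- a nested uniform scrambling $\pi$.

The design $Y$ has one run for each $(v,a)\in E=V\times[B]$, namely
$$x(v,a)=\pi\Big(X_1(v)+\sigma_{\alpha_v(a)},\ X_2(\tau_av)+\sigma_{\beta_{\tau_av}(a)},\ X_3(v),\dots,X_q(v)\Big).$$
We identify subsets of $Y$ with subsets of $E$.

**Lemma 2.** *The design $Y$ is a $(1,m+1,q)$-net in base $B$.*

The maps $\tau_a$ form a polynomial version of the expander of Margulis (1973) on each cell. The next inequality is of a known kind, and its proof follows the argument of Burger (1991) and Shalom (1999).

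**Lemma 3.** *For every $z:V\to\mathbb R$, the average over cells of the variance of $z$ on a cell is at most*
$$\frac{49B}{|V|}\sum_{a=1}^5\sum_{v\in V}\big(z(\tau_av)-z(v)\big)^2.$$

View the run $(v,a)$ as an edge from a left vertex $v$ to a right vertex $\tau_av$. The random permutations number the edges at each vertex, and give two bijections of $E$:
$$\Phi_1(v,a)=(v,\alpha_v(a)),\qquad \Phi_2(v,a)=(\tau_av,\beta_{\tau_av}(a)).$$
In either numbering, only a few subsets can have small discrepancy.

**Lemma 4.** *For every $\eta>0$ there is $c=c(q,\eta)\in(0,1]$ with the following property. For large $m$ there are families $\mathcal W_1,\mathcal W_2$ of subsets of $E$, determined by $\pi$ and the $\sigma_a$ alone, such that:*

1. *with probability at least $3/4$, both families have at most $e^{\eta N}$ members;*
2. *if $A\subseteq Y$ and $\|\delta_A-t\lambda\|_0<cm^{q-1}$ for some real $t$, then $\Phi_1(A)\in\mathcal W_1$ and $\Phi_2(A)\in\mathcal W_2$.*

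The two numberings are independent. A subset can therefore belong to both families only if it takes all or none of the edges at most vertices. Lemma 3 then forces it to be nearly a union of cells, and such a subset is far from uniform.

## 5. Illustrative examples

**Example 1.** Let $p=q=1$, let $s=s_1$ divide $n$, and assign the levels cyclically along the ordered LHD. The whole design and each slice are equally spaced on the circle, so $\|\mu_{D_2}\|^2=\|\nu_k\|^2=1/6$. Hence
$$\mathrm{QQD}^2(D)=\frac1{n^2}\Big(\frac54\|\mu_{D_2}\|^2+\frac14\sum_k\|\nu_k\|^2\Big)=\frac{5+s}{24n^2},$$
which has the optimal order of Theorem 1.

The theorems above are asymptotic. A familiar pair of fractional factorials shows that an irreparable loss can already occur with 16 runs.

**Example 2.** Take $n=16$, $p=1$ and $q=5$, with two levels for all factors. In the coding $\pm1$, every kernel factor is $(11+xy)/8$. Let $a_k$ be the sum of the squared means of all products of $k$ distinct columns. Then
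$$\mathrm{QQD}^2(D)=-\frac{11}8\Big(\frac43\Big)^5+\Big(\frac{11}8\Big)^6\Big(1+\sum_{k\ge1}a_k11^{-k}\Big).$$
For the five quantitative columns alone, the WD is an increasing function of the corresponding sum, and Parseval's identity gives $\sum_{k\ge1}a_k\ge1$. So the uniform choices of $D_2$ are exactly the half fractions $x_1x_2x_3x_4x_5=\pm1$.

On such a fraction, the products $x_u$ with $|u|\le2$ form an orthonormal basis. A qualitative column $z=\sum c_ux_u$ has $\sum c_u^2=1$, and it adds
$$\sum_uc_u^2\big(11^{-1-|u|}+11^{-6+|u|}\big)\ge11^{-3}+11^{-4}$$
to the sum, with equality for $z=x_1x_2$. Thus $J^2(D_2)\approx0.9693$.

The design with $x_5=x_1x_2x_3$ and $z=x_1x_2x_4$ has $a_4=3$ and all other $a_k=0$, so its squared QQD is approximately $0.9651$. For these parameters, no uniform design has a uniform quantitative part.

## 6. Conclusion

Row permutations cannot always repair column juxtaposition. Even when the quantitative design is within a factor $1+\varepsilon$ of optimal, the worst-case loss under the QQD has exact order $(\log n)^{(q-1)/2}$. A small WD is therefore not enough to certify a design that will later be sliced.

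Our constants are small, and we do not claim a large loss at usual run sizes. It remains open whether the same loss occurs for exact minimizers of the WD, that is, for $\varepsilon=0$.

## Appendix

We first collect standard facts about the norms. The norms $\|\cdot\|_0$ and $\|\cdot\|_*$ have product kernels with factors $\min(x,y)-xy$ and $2-\max(x,y)$. In one variable, with $F(t)=\nu([0,t))$,
$$\|\nu\|^2=F(1)^2+\iint_{x<y}\big[(F(y)-F(x))^2+(F(1)-F(y)+F(x))^2\big]\,dx\,dy.$$
This lies between $\|\nu\|_0^2$ and $2F(1)^2+3\int F^2$. Inequalities between positive semidefinite kernels pass to tensor products, which gives (2).

The Fourier series of the WD kernel gives
$$\|\nu\|^2=\sum_{k\in\mathbb Z^q}|\hat\nu(k)|^2\prod_j\omega(k_j),\qquad\omega(0)=\frac43,\quad\omega(k)=\frac1{2\pi^2k^2}\ \ (k\ne0).\tag{3}$$
Let $\varphi$ be a linear combination of products of continuous piecewise linear functions vanishing at $0$ and $1$, and write $\partial=\partial_1\cdots\partial_q$. The reproducing property of $\min(x,y)-xy$ gives
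$$\Big|\int\varphi\,d\nu\Big|\le\|\partial\varphi\|_{L_2}\|\nu\|_0.\tag{4}$$

For a box $Q$ with side lengths $h_1,\dots,h_q$, let $\nu^Q$ be the restriction of $\nu$ to $Q$, transported affinely to the unit cube. Integrating only over boxes inside $Q$ gives
$$\|\nu\|_0\ge\lambda(Q)\|\nu^Q\|_0.\tag{5}$$
If $\nu$ is concentrated on $Q$, then
$$\|\nu\|_*^2\le2^q\sum_u\Big(\prod_{j\in u}h_j\Big)I_u(\nu^Q),\tag{6}$$
because $2-\max(a+hx,a+hy)=(2-a-h)+h(1-\max(x,y))$.

Two auxiliary lemmas are needed. The first is classical in substance; see Roth (1980) and Hickernell (1996).

**Lemma 5.** *(i) If $Y$ is a $(t,m,q)$-net in any fixed base $B$, with $t\le1$, then $\mathbb E\|\mu_{\pi Y}\|_*^2\le C(m+1)^{q-1}$, where $C=C(B,q)$.*

*(ii) For every $n\ge1$, some $n$-point set $X$ has $\|\mu_X\|_*\le C(\log2n)^{(q-1)/2}$.*

*Proof.* (i) If two numbers share exactly $k$ leading digits, then
$$\mathbb E\big[2-\max(\pi x,\pi y)\big]=\frac32-\frac{B+1}{6B}B^{-k}=\sum_{d=0}^kc_dB^{-d},$$
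where the constants $c_d\in(0,B]$ do not depend on $k$. Since scrambling preserves $\lambda$,
$$\mathbb E\|\mu_{\pi Y}\|_*^2\le B^q\sum_dB^{-|d|}\sum_{R\text{ of shape }d}\mu_Y(R)^2.$$
The inner sum vanishes for $|d|<m$. Otherwise it is at most $\sum_R|Y\cap R|^2\le B^{m+1}$. Summing over $|d|\ge m$ proves (i).

(ii) For $q=1$, use midpoints. For $q\ge2$, write $n$ as a sum of $O(\log2n)$ powers $n_i$ of $b$. Cut the cube along the first coordinate into slabs of widths $n_i/n$. In slab $i$, place an independently scrambled Faure net with $n_i$ points.

The discrepancy measures of the slabs are independent and have mean zero, so their expected squared norms add. Apply (6), and apply (i) both to the net and to its projection on the last $q-1$ coordinates. Slab $i$ contributes at most
$$C\big[(n_i/n)(\log2n)^{q-1}+(\log2n)^{q-2}\big].$$
Summing over $i$ proves (ii). ∎

**Lemma 6.** *Convert $X=\{x_1,\dots,x_n\}$ into an LHD $\{x_1',\dots,x_n'\}$ by ranking each column, breaking ties arbitrarily. For every index set $A$ and every $n$-run LHD $Z$,*
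$$\Big\|\sum_{i\in A}(\delta_{x_i}-\delta_{x_i'})\Big\|_*\le C\min\big\{\|\mu_X\|_*+1,\ \|\delta_X-\delta_Z\|_*\big\}.$$

*Proof.* Change one column $j$ at a time. The count that defines $I_u$ is unchanged if $j\notin u$. Otherwise it changes by at most the size of the symmetric difference of $\{i:x_{ij}<t_j\}$ and $\{i:x'_{ij}<t_j\}$. These are initial segments of the same ordering. The symmetric difference therefore has size $|(\delta_X-\delta_Z)\{x_j<t_j\}|$, which is also at most $|\mu_X\{x_j<t_j\}|+1$. Take $L_2$ norms and sum over $j$. ∎

**Proof of Lemma 1.** We have $n^2\mathrm{QQD}^2(D)=\sum_{k,k'}\Gamma_{kk'}\langle\nu_k,\nu_{k'}\rangle$, where
$$\Gamma=\bigotimes_{i=1}^p\Big(\frac54\mathbf 1\mathbf 1^T+\frac14I_{s_i}\Big).$$
The eigenvalues of $\Gamma$ lie in $[4^{-p},\kappa S]$, which gives the first statement. Next, $\nu_k=\mu_{D_2}/S+\bar\nu_k$, $\sum_k\bar\nu_k=0$ and $\Gamma\mathbf 1=\kappa S\mathbf 1$. The quadratic form thus equals $\kappa\|\mu_{D_2}\|^2+\sum_{k,k'}\Gamma_{kk'}\langle\bar\nu_k,\bar\nu_{k'}\rangle$, which gives the second. ∎

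**Proof of Theorem 1.** Hinrichs, Kritzinger and Pillichshammer (2021, Theorem 6) proved that every $n$-point set has $\|\mu_X\|_0\ge c(1+\log n)^{(q-1)/2}$. With (2) and Lemma 1, this gives both lower bounds.

Lemmas 5(ii) and 6 give the upper bound on $W_n$. For $U_n$, take the set of Lemma 5(ii) with $n/S$ points, use one copy at each level combination, and rank the columns of the union. Lemma 6 gives $\|\nu_k\|_*\le C(\log n)^{(q-1)/2}$ for each slice. Now apply (2) and Lemma 1. ∎

**Proof of Theorem 2.** We use the following consequence of the subgaussian prefix theorem of Kulkarni, Reis and Rothvoss (2024). For any finite sequence of vectors $v_i$ of Euclidean length at most one, there are random signs $\chi_i$ such that
$$\mathbb E\Big\langle\sum_{i\le k}\chi_iv_i,\,w\Big\rangle^2\le C|w|^2\quad\text{for all }k\text{ and }w,$$
with an absolute constant $C$. As in Nikolov (2017), the prefixes account for one coordinate.

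Let $X\subseteq D_2$ and $L=\lceil\log_2n\rceil+1$. Order $X$ by its first coordinate, and replace the other coordinates by ranks. Each point lies in $L^{q-1}$ products of dyadic intervals of ranks. Let $v_i$ be its incidence vector divided by $L^{(q-1)/2}$.

A box anchored at the origin is described by a prefix and a disjoint union of at most $L^{q-1}$ such products. Its signed count therefore has second moment at most $CL^{2q-2}$. After integration over boxes, we see that every $X\subseteq D_2$ has signs with
$$\Big\|\sum_{x\in X}\chi_x\delta_x\Big\|_*\le H:=CL^{q-1}.$$

Next use the rounding argument of Lovász, Spencer and Vesztergombi (1986). Suppose the points have weights in $[0,1]$ that are multiples of $2^{-k}$. Sign the points whose weights are odd multiples, and change those weights by $\pm2^{-k}$. This removes the last binary digit at a cost of at most $2^{-k}H$. Iterating, and passing to a limit when $t$ is not dyadic, we obtain for every $X\subseteq D_2$ and $t\in[0,1]$ a subset $X'\subseteq X$ with $\|\delta_{X'}-t\delta_X\|_*\le H$.

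Remove slices successively, with $t=1/S,1/(S-1),\dots,1$. Each slice has $\|\bar\nu_k\|_*\le SH$. In particular, its size differs from $n/S$ by at most $SH$. Moving at most $S^2H$ points makes all sizes equal. Since $\|\delta_x\|_*\le2^{q/2}$, we still have $\|\bar\nu_k\|_*\le CH$. The result follows from (2) and Lemma 1. ∎

**Proof of Lemma 2.** We may ignore $\pi$. Prescribing $d_j$ leading digits of $X_j(f,g)$ amounts to prescribing $f$ and $g$ modulo $(T-j)^{d_j}$. By the Chinese remainder theorem, the points $X(v)=(X_1(v),\dots,X_q(v))$ form a $(0,m,q)$-net.

For each fixed $a$, so do the points $(X_1(v),X_2(\tau_av),X_3(v),\dots,X_q(v))$. Indeed, up to interchanging $f$ and $g$, the map $\tau_a$ has the form $(f,g)\mapsto(f+\varphi(g),g)$. A box with $|d|=m$ first determines $g$ uniquely. Once $\varphi(g)$ is known, it determines $f$ uniquely.

For $j=1,2$, let $y_j(v,a)$ be obtained from $X(v)$ by adding $\sigma_a$ to coordinate $j$ and applying $\pi$. For fixed $j$ and $a$, these points also form a $(0,m,q)$-net. The maps $\tau_a$ preserve cells, so for every $e\in E$,
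$$\begin{gathered}x(e)\text{ and }y_j(\Phi_je)\text{ have the same }j\text{th coordinate,}\\\text{and the same first }\ell\text{ digits in every other coordinate.}\end{gathered}\tag{7}$$

Now take a box with $|d|=m$. If $d_1,d_2\le m-\ell$, the strings $\sigma_a$ do not affect membership, and the box contains one run for each $a$. If $d_j>m-\ell$ for some $j\in\{1,2\}$, all other $d_i$ are less than $\ell$. By (7), the box then contains as many runs as points $y_j(e)$, namely $B$. ∎

**Proof of Lemma 3.** Work on one cell, identified with $\mathcal R^2$ and given the uniform probability measure. Let $\Delta^2$ be the variance of $z$, and put $\epsilon=\max_a\|z\circ\tau_a-z\|_{L_2}$. It suffices to prove $\Delta\le7b\epsilon$.

The characters are $\exp(2\pi i(\xi(f_1)+\xi'(g_1))/b)$, where $\xi,\xi'$ are linear functionals on $\mathcal R$. Put $o(\xi)=\min\{i\ge0:\xi(T^i)\ne0\}$, with $o(0)=\infty$, and put $(T\xi)(f_1)=\xi(Tf_1)$. If $1\le o(\xi)<\infty$, then $o(T\xi)=o(\xi)-1$.

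Let $\mathcal E_0$ consist of the characters with $\min(o(\xi),o(\xi'))=0$. Divide the other nontrivial characters into $\mathcal E_<,\mathcal E_=,\mathcal E_>$ by comparing $o(\xi)$ with $o(\xi')$. Let $P(\mathcal E)$ be the sum of $|\hat z|^2$ over $\mathcal E$, and abbreviate the four values to $P_0,P_<,P_=,P_>$.

A nontrivial $b$th root of unity is at distance at least $4/b$ from $1$. The translations $\tau_1,\tau_2$ therefore give $P_0\le b^2\epsilon^2/8$. Since also $P_0\le\Delta^2$, we have $P_0\le b\Delta\epsilon/2$.

If composition with some $\tau_a$ maps a set $\mathcal E$ of nontrivial characters into another such set $\mathcal E'$, then $\sqrt{P(\mathcal E)}\le\sqrt{P(\mathcal E')}+\epsilon$. Hence $P(\mathcal E)\le P(\mathcal E')+2\Delta\epsilon$. The maps $\tau_3,\tau_4,\tau_5$ send $(\xi,\xi')$ to $(\xi,\xi'+\xi)$, $(\xi,\xi'+T\xi)$ and $(\xi+T\xi',\xi')$. They give, respectively,
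$$\begin{aligned}P_<&\le P_=+2\Delta\epsilon,\\P_<+P_=&\le P_>+P_0+2\Delta\epsilon,\\P_>+P_=&\le P_<+P_0+2\Delta\epsilon.\end{aligned}$$
Adding the last two gives $P_=\le P_0+2\Delta\epsilon$. It follows that $P_<\le P_0+4\Delta\epsilon$ and $P_>\le2P_0+6\Delta\epsilon$. Thus $\Delta^2\le5P_0+12\Delta\epsilon\le7b\Delta\epsilon$. ∎

**Proof of Lemma 4.** We combine orthogonal test functions, in the manner of Roth (1954), with a volume count. Let $\mathsf h$ be the binary entropy function in natural units. Choose $\zeta\in(0,1/48)$, and then $\gamma=B^{-r}$ with $r$ a positive integer, so that
$$4\zeta\log(3/\sqrt\zeta)+\mathsf h(24\zeta)\le\eta,\qquad8(3q+2^qB)\gamma\le\zeta.$$

*Step 1: test functions.* Let $\psi$ vanish outside $(0,1)$, equal $1$ on $[\gamma,(1-\gamma)/2]$, equal $-1$ on $[(1+\gamma)/2,1-\gamma]$, and interpolate linearly in between. Then $\int\psi=0$, $|\psi'|\le2/\gamma$ and $\int\psi'^2=6/\gamma$. As $B$ is odd, all breakpoints are multiples of $\gamma$. For an elementary box $R$, let $\psi_R$ be the product of copies of $\psi$ rescaled to the sides of $R$.

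Fix $j\in\{1,2\}$. Put $\Lambda=(\lfloor\ell/(2qr)\rfloor+1)^{q-1}$, which has order $m^{q-1}$, and define the integer $K$ by $B^K\le\gamma\Lambda<B^{K+1}$. For large $m$ we have $0\le K=O(\log m)$. Let $\mathcal D$ consist of the $\Lambda$ shapes with
$$|d|=m-K,\qquad d_i\in r\mathbb Z\cap[0,\ell/(2q)]\quad\text{for }i\ne j.$$
For large $m$ they all have $d_j\ge m-\ell$. Below, $R$ ranges over the $\Lambda B^{m-K}$ boxes with shapes in $\mathcal D$.

The functions $\partial\psi_R$ are orthogonal. For equal shapes, their supports are disjoint. Two different shapes differ by at least $r$ in some coordinate. In that coordinate, the coarser derivative is constant on the support of the finer one, whose integral is zero. Applying (4) to linear combinations of the $\psi_R$ gives
$$\|\nu\|_0^2\ge(\gamma/6)^qB^{K-m}\sum_R\Big(\int\psi_R\,d\nu\Big)^2.\tag{8}$$

With the points $y_j$ from the proof of Lemma 2, define the positive semidefinite $N\times N$ matrix
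$$G(e,e')=\frac1\Lambda\sum_R\psi_R(y_j(e))\,\psi_R(y_j(e')).$$
Let $\mathcal W_j$ consist of the subsets of $E$ whose indicator vectors $w$ satisfy $w^TGw\le\zeta N$. This family does not depend on the permutations $\alpha_v,\beta_v$.

*Step 2: $G$ is close to the identity.* Each $y_j(e)$ is uniformly distributed, and $|\psi|=1$ outside a subset of $[0,1]$ of measure $3\gamma$. Since $0\le G(e,e)\le1$, we get $\mathbb E(1-G(e,e))^2\le3q\gamma$.

Fix $e=(v,a)$ and $d,d'\in\mathcal D$. Let $k$ be the coordinatewise maximum of $d$ and $d'$. We count the $e'=(v',a')\ne e$ for which $y_j(e')$ and $y_j(e)$ share a box of shape $k$.

For $a'=a$, the net property bounds this number by $B^{m-|k|}$; the number is zero when $|k|\ge m$.

For each $a'\ne a$, the points $X(v')$ and $X(v)$ must agree in the first $m-\ell$ digits of coordinate $j$, and in the first $k_i$ digits of each other coordinate. This leaves $B^{\ell-\sum_{i\ne j}k_i}$ choices of $v'$. For each choice, the remaining $k_j-m+\ell$ digits agree with probability $B^{-(k_j-m+\ell)}$, because $\sigma_a$ and $\sigma_{a'}$ are independent. The expected number is therefore $B^{m-|k|}$.

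Now $\Lambda^2G(e,e')^2$ is at most the number of pairs $(d,d')$ for which the two points share such a box. Also $|k|=m-K+\frac12\sum_i|d_i-d_i'|$, and $\sum_{i\in\mathbb Z}B^{-|i|/2}\le2$. Hence
$$\mathbb E\sum_{e'\ne e}G(e,e')^2\le\frac{B^{K+1}}{\Lambda^2}\sum_{d,d'}B^{-\frac12\sum_i|d_i-d'_i|}\le\frac{2^qB^{K+1}}\Lambda\le2^qB\gamma.$$
The Frobenius norm thus satisfies $\mathbb E\|G-I\|_F^2\le\zeta N/8$. By Markov's inequality, with probability at least $3/4$ we have $\|G-I\|_F^2\le\zeta N$ for both values of $j$.

*Step 3: counting.* On this event, the eigenvectors of $G$ with eigenvalues below $1/2$ span a space of dimension at most $4\zeta N$. Every indicator vector from $\mathcal W_j$ is within distance $\sqrt{2\zeta N}$ of the ball of radius $\sqrt N$ in that space. This ball is covered by at most $(3/\sqrt\zeta)^{4\zeta N}$ balls of radius $\sqrt{\zeta N}$.

Two indicator vectors assigned to the same small ball differ in at most $4(1+\sqrt2)^2\zeta N\le24\zeta N$ entries. Consequently
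$$|\mathcal W_j|\le(3/\sqrt\zeta)^{4\zeta N}e^{\mathsf h(24\zeta)N}\le e^{\eta N},$$
which proves the first assertion.

*Step 4: subsets outside the family.* Suppose that $\Phi_j(A)\notin\mathcal W_j$, and put
$$t_R=\sum_{e\in A}\psi_R(y_j(\Phi_je)),\qquad t_R'=\sum_{e\in A}\psi_R(x(e)).$$
Then $\sum_Rt_R^2>\zeta\Lambda N$. By (7), the points $x(e)$ and $y_j(\Phi_je)$ lie in the same boxes $R$, and their values of $\psi_R$ differ by at most $(2q/\gamma)B^{-\ell/2}$. Each box contains $B^{K+1}$ runs, so
$$\sum_R(t_R-t'_R)^2\le\Lambda N(2q/\gamma)^2B^{K+1-\ell}\le\zeta\Lambda N/4$$
for large $m$. Hence $\sum_Rt_R'^2\ge\zeta\Lambda N/4$. Since $\int\psi_R\,d\lambda=0$, inequality (8) gives, for every $t$,
$$\|\delta_A-t\lambda\|_0^2\ge\tfrac14(\gamma/6)^q\zeta\Lambda B^{K+1}\ge\tfrac14(\gamma/6)^q\zeta\gamma\Lambda^2.$$
The right side has order $m^{2q-2}$, which proves the second assertion. ∎

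**Proof of Theorem 4.** Put $\theta'=2^{-q-1}\theta$, $\rho=\theta'/(1000B)$ and $\eta=\rho\log B/(4B)$. Apply Lemma 4 with this $\eta$.

*Step 1: choice of the design.* Call $v$ *mixed* for $w\subseteq E$ if $w$ contains some but not all of the pairs $(v,a)$. Condition on $\pi$ and the $\sigma_a$, and assume that the size bounds of Lemma 4 hold. Fix $w_1\in\mathcal W_1$ and $w_2\in\mathcal W_2$.

Suppose that $w_1$ has at least $\rho|V|$ mixed vertices, and condition also on all $\beta_v$. The event $\Phi_1^{-1}(w_1)=\Phi_2^{-1}(w_2)$ requires each mixed vertex to have $\alpha_v$ carry a prescribed set onto a prescribed nonempty proper subset of $[B]$. These requirements are independent, and each has probability at most $1/B$. The event thus has probability at most $B^{-\rho|V|}=e^{-4\eta N}$. The same bound holds if $w_2$ has at least $\rho|V|$ mixed vertices, by conditioning on the $\alpha_v$ instead.

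There are at most $e^{2\eta N}$ pairs $(w_1,w_2)$. So, with overall probability at least $3/4-e^{-2\eta N}$, the following holds:

(∗) If $\Phi_1(A)\in\mathcal W_1$ and $\Phi_2(A)\in\mathcal W_2$, then each of these two sets has fewer than $\rho|V|$ mixed vertices.

By Lemmas 2 and 5(i) and Markov's inequality, $\|\mu_Y\|_*\le Cm^{(q-1)/2}$ with probability at least $3/4$, where $C$ depends only on $q$. For large $m$, fix an outcome with both properties. Suppose, for a contradiction, that $\|\delta_A-t\lambda\|_0<cm^{q-1}$ for some $A$ and some $t\in[\theta N,(1-\theta)N]$, where $c$ is the constant of Lemma 4.

*Step 2: $A$ is nearly a union of cells.* By Lemma 4, (∗) applies to $A$. Put $z(v)=\mathbf 1_A(v,0)$. If $v$ is not mixed for $\Phi_1(A)$ and $\tau_av$ is not mixed for $\Phi_2(A)$, then
$$z(v)=\mathbf 1_A(v,a)=\mathbf 1_A(\tau_av,0)=z(\tau_av).$$
For each $a$, this fails for at most $2\rho|V|$ vertices. By Lemma 3, the average variance of $z$ on a cell is at most $490B\rho$.

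For a box $Q$ of shape $(\ell,\dots,\ell)$, let $p_Q$ be the proportion of its runs that belong to $A$. The set $A$ differs from $z^{-1}(1)\times[B]$ only at mixed vertices. So $p_Q$ differs from the mean of $z$ on the corresponding cell by at most $\rho$ on average. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$,
$$\operatorname*{average}_Q\ p_Q(1-p_Q)\le491B\rho<\theta'/2.\tag{9}$$

*Step 3: $A$ divides every cell.* For large $m$, the complement of $A$ satisfies $\|\delta_{Y\setminus A}-(N-t)\lambda\|_0\le2m^{q-1}$. Let $\varphi$ be the product of the tent functions of height one on the sides of $Q$. Then $\int\varphi\,d\lambda=2^{-q}\lambda(Q)$ and $\|\partial\varphi\|_{L_2}=2^q\lambda(Q)^{-1/2}$. By (4), both $A$ and $Y\setminus A$ have at least
$$2^{-q}\theta N\lambda(Q)-2^{q+1}\lambda(Q)^{-1/2}m^{q-1}$$
points in $Q$. Since $N\lambda(Q)^{3/2}\ge B^{m/4}$, this is at least $\theta'N\lambda(Q)$ for large $m$. The box contains exactly $N\lambda(Q)$ runs, so $\theta'\le p_Q\le1-\theta'$ for every $Q$. This contradicts (9). ∎

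**Proof of Theorem 3.** Let $Z$ be an LHD attaining $W_n$, and put $L=(\log n)^{(q-1)/2}$. By Theorem 1, $\|\mu_Z\|=nW_n\asymp L$. Fix $h\in(0,1/2]$, to be chosen below. The constants $C$ in this proof depend only on $q$.

*Step 1: choice of a cube.* For any fixed box $R$, Parseval's identity and (3) give $\int\mu_Z(a+R)^2\,da\le2^q\|\mu_Z\|^2$, where translation is on the torus. Take $a$ uniformly from $[0,1/2]^q$, and let $Q=a+[0,h)^q$. Applying this bound to each box in the definition of $\|\mu_Z^Q\|_*$ gives $\mathbb E\|\mu_Z^Q\|_*^2\le8^q\|\mu_Z\|^2$. Fix $Q$ with $\|\mu_Z^Q\|_*\le CL$. The number $N'=|Z\cap Q|$ then satisfies $|N'-nh^q|\le CL$.

*Step 2: replacement.* Choose $N=B^{m+1}$ with $N\le N'<BN$. Cut $Q$ along its first coordinate into a box $Q_0$ of relative volume $N/N'$ and a possibly empty remainder. Delete $Z\cap Q$. In $Q_0$, place a copy of the net $Y$ of Theorem 4 for the parameter $\theta/2$. In the remainder, place a copy of the set of Lemma 5(ii) with $N'-N$ points. Call the resulting $n$-point set $X$.

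The measure $\nu=\delta_X-\delta_Z$ is concentrated on $Q$, and
$$\nu^Q=(\delta_X^Q-N'\lambda)-\mu_Z^Q+(N'-nh^q)\lambda.$$
The first term is the sum of the rescaled discrepancy measures of the two inserted sets. By (6) and Step 1, each of the three terms has $\|\cdot\|_*$ at most $CL$. As $\nu$ has total mass zero, the term $u=\emptyset$ in (6) vanishes, and $\|\nu\|_*\le C\sqrt h\,L$.

Let $D_2$ be the LHD obtained by ranking the columns of $X$. Lemma 6 and (2) give $\|\delta_{D_2}-\delta_Z\|\le C\sqrt h\,L$. Choose $h=h(q,\varepsilon)$ so that this is at most $\varepsilon nW_n$. This proves the first property.

*Step 3: sub-designs.* Let $A\subseteq D_2$ have between $\theta n$ and $(1-\theta)n$ runs, and let $A'$ be the corresponding subset of $X$. By Lemma 6, (2) and (5),
$$\|\mu_A\|\ge\|\mu_{A'}\|_0-CL\ge\lambda(Q_0)\,\|\mu_{A'}^{Q_0}\|_0-CL.$$
Here $\mu_{A'}^{Q_0}=\delta_{A''}-t\lambda$ for some $A''\subseteq Y$, with
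$$t=|A|\lambda(Q_0)=\frac{|A|}n\cdot\frac{nh^q}{N'}\cdot N.$$
Since $nh^q/N'\to1$, we have $t\in[\theta N/2,(1-\theta/2)N]$ for large $n$. Also $\lambda(Q_0)\ge h^q/B$ and $m\asymp\log n$. Theorem 4 now gives
$$\|\mu_A\|\ge c(q,\varepsilon,\theta)(\log n)^{q-1}-CL.$$
For $q\ge2$ the last term has smaller order. Dividing by $|A|\le n$ proves the second property. ∎

**Proof of Corollary 1.** Take the design of Theorem 3 with $\theta=1/(2S)$, and let $D_1$ be arbitrary. By (3),
$$\|\nu_1\|^2=\|\mu_{A_1}\|^2+(4/3)^q\big(|A_1|-n/S\big)^2.$$
If $\big||A_1|-n/S\big|>n/(2S)$, then $\|\nu_1\|>n/(2S)$. Otherwise $\theta n\le|A_1|\le(1-\theta)n$, and Theorem 3 applies. In both cases $\|\nu_1\|\ge c(\log n)^{q-1}$, so Lemma 1 gives the bound on $J(D_2)$.

Together with Theorem 1, this proves the lower bound in (1) for $q\ge2$. For $q=1$, it follows from $J(D_2)\ge\sqrt\kappa\,W_n$. Theorems 1 and 2 give the upper bound for all $q$. ∎

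## References

Burger, M. (1991). Kazhdan constants for SL(3,Z). *J. Reine Angew. Math.* 413, 36–67.

Chen, H., Huang, H., Lin, D. K. J. and Liu, M.-Q. (2016). Uniform sliced Latin hypercube designs. *Appl. Stoch. Models Bus. Ind.*, doi:10.1002/asmb.2192.

Deng, X., Hung, Y. and Lin, C. D. (2015). Design for computer experiments with qualitative and quantitative factors. *Statist. Sinica* 25, 1567–1581.

Faure, H. (1982). Discrépance de suites associées à un système de numération (en dimension s). *Acta Arith.* 41, 337–351.

Hickernell, F. J. (1996). The mean square discrepancy of randomized nets. *ACM Trans. Model. Comput. Simul.* 6, 274–296.

Hinrichs, A., Kritzinger, R. and Pillichshammer, F. (2021). Extreme and periodic $L_2$ discrepancy of plane point sets. *Acta Arith.* 199; arXiv:2005.09933.

Kulkarni, J., Reis, V. and Rothvoss, T. (2024). Optimal online discrepancy minimization. *Proc. 56th ACM Symposium on Theory of Computing*.

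Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* 7, 151–160.

Margulis, G. A. (1973). Explicit constructions of concentrators. *Problemy Peredachi Informatsii* 9(4), 71–80.

Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*; arXiv:1408.1376.

Nikolov, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* 63, 1091–1113.

Owen, A. B. (1995). Randomly permuted (t,m,s)-nets and (t,s)-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, Springer, 299–317.

Qian, P. Z. G. (2012). Sliced Latin hypercube designs. *J. Amer. Statist. Assoc.* 107, 393–399.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1, 73–79.

Roth, K. F. (1980). On irregularities of distribution, IV. *Acta Arith.* 37, 67–75.

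Shalom, Y. (1999). Bounded generation and Kazhdan's property (T). *Publ. Math. IHÉS* 90, 145–168.

Wei, Z. (2026). Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130.

Wei, Z. and Yi, K. (2018). Tight space bounds for two-dimensional approximate range counting. *ACM Trans. Algorithms* 14, Article 23.

Wengiel, N. (2026). Resolving Tusnády's problem. arXiv:2611.06998.

Zhang, M., Yang, F. and Zhou, Y.-D. (2021). Uniformity criterion for designs with both qualitative and quantitative factors. arXiv:2101.02416.
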